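\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ra}{\multimap}
\newcommand{\bv}{\bigvee}
\newcommand{\bw}{\bigwedge}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Graded reducts of fuzzy contexts over continuous t-norms:\\ Approximability in formal concept analysis and rough set theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We assign to each subcontext of a finite fuzzy context the truth degree to which it is a reduct, and ask for a subcontext of prescribed size with the largest degree. Let $\delta$ be this optimum and $N$ the number of entries of the context. In formal concept analysis, over every complete residuated chain, degree $\delta^{O(\log N)}$ can be reached in polynomial time, where operations on truth values have unit cost. Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine the order of the best exponent for every continuous t-norm. In formal concept analysis it is $1$ for the minimum and $\Theta(\log N)$ for all the others. In rough set theory it is $\Theta(\log N)$ if the t-norm has at most one idempotent in $(0,1)$, and otherwise no exponent can be guaranteed.
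\end{abstract}

\section{Introduction}

Formal concept analysis (FCA) \cite{Ganter1999} and rough set theory (RST) \cite{Pawlak1982,Yao2004} both turn a table of objects and properties into a lattice of concepts. When the entries come from a complete residuated lattice $L$, the table is an \emph{$L$-context} $(X,Y,\varphi)$, and the two theories produce the concept lattices
\[\mathcal{M}\varphi=\Fix(\varphi^\downarrow\varphi^\uparrow)\quad\text{and}\quad\mathcal{K}\varphi=\Fix(\varphi^\forall\varphi^\exists).\]
Building on \cite{Shen2016}, Chen--Liu--Shen--Tang \cite{Chen2025} call a subcontext a \emph{reduct} if a canonical map between its concept lattice and the original one is an isomorphism. They prove that negation exchanges the reducts of the two theories precisely when $L$ satisfies the law of double negation. They also give exponential-time tests for reducts, and call for polynomial-time methods that find optimal ones over specific classes of residuated lattices.

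On numerical data, however, even a perfect method of this kind may find nothing to remove.

\begin{exmp}\label{intro-exmp}
Let $L=[0,1]$ carry the {\L}ukasiewicz t-norm. Take three objects and the properties $j=0,\dots,1000$, with columns
\[\varphi(-,j)=(j/1000,\ 1-j/1000,\ 0).\]
If only the properties in $S$ are kept, the FCA closure of the $j$-th column has third entry $\min_{s\in S}|j-s|/1000$ instead of $0$. So every reduct keeps all $1001$ properties. Yet by Lemma \ref{span}, keeping just the eleven multiples of $100$ changes no entry of any closure by more than $0.05$. The choice needs care: deleting any one of $1,\dots,999$ causes an error of only $0.001$, while deleting them all causes an error of $0.5$.
\end{exmp}

We therefore ask how well a concept lattice can be preserved by a \emph{prescribed number} of objects and properties. The statement that the canonical map is an isomorphism has a truth value in $L$, which we call the \emph{degree} of the subcontext (Definition \ref{deg-def}). Reducts are the subcontexts of degree $1$. An algorithm has \emph{exponent} $\eta$ if it respects the size bounds and reaches degree $\delta^\eta=\delta*\dots*\delta$, where $\delta$ is the optimum. For the {\L}ukasiewicz t-norm, this says that the error $1-\delta$ is approximated within the factor $\eta$.

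For finite contexts with $N=|X||Y|$ entries, in the model of computation fixed in Section \ref{Preliminaries}, we obtain three results:
\begin{itemize}
\item In FCA, a polynomial-time algorithm has exponent $O(\log N)$ over every complete residuated chain; see Theorem \ref{FCA-upper}. For the minimum t-norm it finds an optimal subcontext.
\item In RST, the same order is achieved over every continuous t-norm with at most one idempotent in $(0,1)$; see Theorem \ref{RST-upper}. This covers the {\L}ukasiewicz and product t-norms.
\item Unless $\mathrm{P}=\mathrm{NP}$, these results are best possible over continuous t-norms. The logarithmic exponent is necessary for every t-norm other than the minimum, and in RST the remaining t-norms admit no exponent at all; see Theorem \ref{main}, our main result.
\end{itemize}

The closest work on fuzzy contexts concerns exact reduction. B\v{e}lohl\'avek--Kone\v{c}n\'y \cite{Belohlavek2016} studied the sizes of bases of fuzzy closure systems, and reducts of multi-adjoint contexts were characterized and computed in \cite{Cornejo2018,Antoni2021}. Comparing concept lattices by a truth degree goes back to \cite{Belohlavek2000}. In max-plus algebra, Gaubert--McEneaney--Qu \cite{Gaubert2011} related the pruning of a single max-plus combination to the $k$-center problem and proposed heuristics. We know of no earlier approximation guarantee or hardness result for the problem considered here.

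Our problem turns out to be a $k$-center problem for many asymmetric distances at once. For one asymmetric distance on $n$ points the best ratio is $\Theta(\log^*n)$, under a standard complexity assumption \cite{Panigrahy1998,Chuzhoy2005}. For many unrelated distances no ratio can be guaranteed (cf.\ \cite{Bhatia1998}). The distances that come from a context share a symmetric part, and this places them between the two cases.

Section \ref{Preliminaries} collects the background, and Section \ref{Graded} introduces the degree. Sections \ref{FCA} and \ref{RST} treat FCA and RST. Section \ref{Lower} constructs the hard instances, and Section \ref{Versus} proves the classification.

\section{$L$-contexts, continuous t-norms and matroids}\label{Preliminaries}

A \emph{complete residuated lattice} $L=(L,*)$ is a complete lattice with a commutative monoid operation $*$ that distributes over joins and has the top element $1$ as its unit. The implication is determined by $a*b\leq c\iff a\leq b\ra c$. We write $\neg a=a\ra0$, and $a^n$ for the $n$-th $*$-power of $a$. If $L$ is totally ordered, it is a \emph{complete residuated chain}. For $\mu,\nu\in L^X$ put
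\[L^X(\mu,\nu)=\bw_{x\in X}\mu(x)\ra\nu(x).\]

An \emph{$L$-context} $(X,Y,\varphi)$ is given by a map $\varphi\colon X\times Y\to L$. All our contexts are finite, and we write
\[N=|X||Y|\geq2,\qquad h=\lceil\log_2N\rceil.\]
The restriction of $\varphi$ to $X'\times Y'$ is denoted by $\varphi_{X',Y'}$. For $\mu\in L^X$ and $\lambda\in L^Y$,
\begin{align*}
\varphi^\uparrow\mu(y)&=\bw_x\mu(x)\ra\varphi(x,y),&\varphi^\downarrow\lambda(x)&=\bw_y\lambda(y)\ra\varphi(x,y),\\
\varphi^\exists\mu(y)&=\bv_x\mu(x)*\varphi(x,y),&\varphi^\forall\lambda(x)&=\bw_y\varphi(x,y)\ra\lambda(y).
\end{align*}
Each $S\subseteq Y$ gives a closure operator on $L^X$, namely
\[\cl_S=(\varphi_{X,S})^\downarrow(\varphi_{X,S})^\uparrow\ \ \text{in FCA},\qquad\cl_S=(\varphi_{X,S})^\forall(\varphi_{X,S})^\exists\ \ \text{in RST}.\]
In both theories $\cl_Y\leq\cl_S$. The fixed points of $\cl_Y$ are the \emph{concepts}; they form $\mathcal{M}\varphi$ in FCA and $\mathcal{K}\varphi$ in RST.

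We use two standard facts about a continuous t-norm $*$ on $[0,1]$ (see \cite{Hajek1998,Klement2000}).
\begin{itemize}
\item[(T1)] If $e$ is idempotent and $a\leq e\leq b$, then $a*b=a$. Hence, for idempotents $e<e'$, the interval $[e,e']$ is a complete residuated chain with implication $(a\ra b)\wedge e'$. The \emph{truncation} $a\mapsto(a\vee e)\wedge e'$ onto it preserves $*$ and nonempty joins.
\item[(T2)] If moreover no idempotent lies strictly between $e$ and $e'$, then $[e,e']$ is isomorphic to $[0,1]$ with the {\L}ukasiewicz t-norm $\max(0,a+b-1)$ or with the product t-norm. Such an interval is a \emph{summand}. Every continuous t-norm except the minimum has a summand.
\end{itemize}

We also use three standard facts about finite matroids (see \cite{Oxley2011}).
\begin{itemize}
\item[(M1)] For bases $T$ and $T^*$ there is a bijection $\pi\colon T\to T^*$, fixing $T\cap T^*$, such that $(T\setminus\{x\})\cup\{\pi(x)\}$ is a basis for each $x\in T$ \cite{Brualdi1969}.
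\item[(M2)] If $\mathrm{rk}$ is a matroid rank function and $b\geq0$ is an integer, then the sets $T$ with $|T|-\mathrm{rk}(T)\leq b$ are the independent sets of a matroid.
\item[(M3)] Let $\mathcal{D}$ be one side of a bipartite graph, and let $\mathrm{rk}(\mathcal{E})$ be the largest number of vertices of $\mathcal{E}\subseteq\mathcal{D}$ covered by a matching. Then $\mathrm{rk}$ is a matroid rank function, and so is its dual $\mathrm{rk}^*(\mathcal{E})=|\mathcal{E}|+\mathrm{rk}(\mathcal{D}\setminus\mathcal{E})-\mathrm{rk}(\mathcal{D})$.
\end{itemize}

Finally, $L$ is fixed and algorithms are deterministic. Besides ordinary computation, an algorithm may copy and compare truth values, apply $*$ and $\ra$, and use finitely many idempotent constants, each at unit cost. It has no other access to truth values. For the {\L}ukasiewicz, product and minimum t-norms, all our results also hold for Turing machines whose inputs are rational numbers written in binary.

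\section{Graded reducts of $L$-contexts}\label{Graded}

Let $X'\subseteq X$ and $Y'\subseteq Y$ be nonempty. In either theory, the \emph{comparison map}
\[R(\mu)=(\cl_{Y'}\mu)|_{X'}\]
sends the concepts of $\varphi$ onto those of $\varphi_{X',Y'}$, and $L^X(\mu,\nu)\leq L^{X'}(R\mu,R\nu)$. It is the map called $R_2$ in FCA and $S_2$ in RST in \cite{Chen2025}. The subcontext is a reduct in the sense of \cite[Definitions 3.3 and 4.5]{Chen2025} exactly when the reverse inequality holds as well. We take the truth value of this condition.

\begin{defn}\label{deg-def}
The \emph{degree} of the subcontext $(X',Y',\varphi_{X',Y'})$, in FCA or in RST, is
\[\deg(X',Y')=\bw_{\mu,\nu\in\Fix(\cl_Y)}L^{X'}(R\mu,R\nu)\ra L^X(\mu,\nu).\]
\end{defn}

For the {\L}ukasiewicz t-norm, $1-\deg(X',Y')$ is the largest error that the reduction makes in the degree to which one concept lies below another.

\begin{defn}
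Let $L$ be a chain. An instance of the \emph{best reduct problem} consists of an $L$-context and integers $1\leq k\leq|X|$, $1\leq l\leq|Y|$. A solution is a pair of nonempty sets $X'\subseteq X$, $Y'\subseteq Y$ with $|X'|\leq k$ and $|Y'|\leq l$. An algorithm has \emph{exponent} $\eta\colon\mathbb{N}\to\{1,2,\dots\}$ if it always returns a solution of degree at least $\delta^{\eta(N)}$, where $\delta$ is the largest degree of a solution.
\end{defn}

To treat objects and properties together, let $A$ be one of the following two $L$-modules, with order $\sqsubseteq$, join $\bigsqcup$ and least element $\bot$:
\begin{itemize}
\item $A=L$, with the order of $L$, the action $a\cdot p=a*p$, and $[p,q]=p\ra q$;
\item $A=L^\op$, with the reverse order, the action $a\cdot p=a\ra p$, and $[p,q]=q\ra p$.
\end{itemize}
In both cases the action preserves joins in each variable, $a\cdot(b\cdot p)=(a*b)\cdot p$, and
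\[a\cdot p\sqsubseteq q\iff a\leq[p,q].\]
The same holds in $A^Z$, with $[w,w']=\bw_z[w(z),w'(z)]$. In particular $[w,w']*[w',w'']\leq[w,w'']$.

A \emph{family} is a list $(u_v)_{v\in V}$ of vectors in $A^Z$, where $V$ and $Z$ are finite and nonempty. For nonempty $S\subseteq V$ define
\[P_Sw=\bigsqcup_{s\in S}[u_s,w]\cdot u_s,\qquad d(S)=\bw_{w\in A^Z}[P_Vw,P_Sw].\]
Thus $P_Sw$ is the largest combination of the $u_s$ that lies below $w$. The degree to which $s$ can replace $v$ at the coordinate $z$ is
\[\kappa_z(v,s)=\big[u_v(z),\,[u_s,u_v]\cdot u_s(z)\big].\]

\begin{lem}\label{span}
We have $d(S)=\bw_{v\in V}[u_v,P_Su_v]$. If $L$ is a chain, then
\begin{equation}\label{minmax}
d(S)=\min_{v\in V,\,z\in Z}\ \max_{s\in S}\ \kappa_z(v,s).
\end{equation}
\end{lem}

\begin{proof}
Let $\delta=\bw_v[u_v,P_Su_v]$. Since $P_Vu_v=u_v$, we have $d(S)\leq\delta$. Conversely, for all $v$ and $w$,
\[(\delta*[u_v,w])\cdot u_v\sqsubseteq\bigsqcup_{s\in S}([u_s,u_v]*[u_v,w])\cdot u_s\sqsubseteq P_Sw.\]
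Taking the join over $v$ gives $\delta\leq[P_Vw,P_Sw]$. In a chain the finite join $(P_Su_v)(z)$ is attained, which gives \eqref{minmax}.
\end{proof}

The rows $u_x=\varphi(x,-)$ of a context form a family in $A^Y$, where we take $A=L^\op$ in FCA and $A=L$ in RST. Let $\alpha(X')$ be the value $d(X')$ for this family, and put
\[\beta(Y')=\bw_{\mu\in L^X}L^X(\cl_{Y'}\mu,\cl_Y\mu).\]
In FCA, the columns $u_y=\varphi(-,y)$ form a family in $(L^\op)^X$ with $P_S=\cl_S$. So in FCA, $\beta$ is the function $d$ of the column family.

\begin{prop}\label{split}
In both theories, $\Delta=\deg(X',Y')$ satisfies
\[\alpha(X')*\beta(Y')\leq\Delta\leq\beta(Y')\quad\text{and}\quad\Delta^2\leq\alpha(X').\]
In particular, $\deg(X,Y')=\beta(Y')$.
\end{prop}

\begin{proof}
Write $\alpha=\alpha(X')$, $\beta=\beta(Y')$ and $H(\mu,\nu)=L^{X'}(\mu|_{X'},\nu|_{X'})$. Every concept $\mu$ satisfies $\beta*\cl_{Y'}\mu\leq\mu\leq\cl_{Y'}\mu$. Hence, for concepts $\mu$ and $\nu$,
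\begin{equation}\label{HR}
\beta*L^{X'}(R\mu,R\nu)\leq H(\mu,\nu),\qquad\beta*H(\mu,\nu)\leq L^{X'}(R\mu,R\nu).
\end{equation}
The concepts are exactly the maps $\mu_\lambda\colon x\mapsto[u_x,\lambda]$ with $\lambda\in A^Y$. By the definition of $P_S$,
\[H(\mu_\lambda,\mu_{\lambda'})=[P_{X'}\lambda,\lambda'],\qquad L^X(\mu_\lambda,\mu_{\lambda'})=[P_X\lambda,\lambda'].\]
Moreover $\bw_{\lambda'}[P_{X'}\lambda,\lambda']\ra[P_X\lambda,\lambda']=[P_X\lambda,P_{X'}\lambda]$; one inequality is transitivity, and the other follows by taking $\lambda'=P_{X'}\lambda$. Therefore
\[\alpha=\bw_{\mu,\nu\in\Fix(\cl_Y)}H(\mu,\nu)\ra L^X(\mu,\nu).\]
Together with \eqref{HR}, this gives $\alpha*\beta\leq\Delta$ and $\Delta*\beta\leq\alpha$.

Finally, for any $\mu\in L^X$, both $\cl_{Y'}\mu$ and $\cl_Y\mu$ are concepts, and $R$ takes the same value on them. So $\Delta\leq L^X(\cl_{Y'}\mu,\cl_Y\mu)$. Thus $\Delta\leq\beta$ and $\Delta^2\leq\alpha$. The last assertion holds because $\alpha(X)=1$.
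\end{proof}

\section{Graded reducts in formal concept analysis}\label{FCA}

In this section $L$ is a complete residuated chain and $(u_v)_{v\in V}$ is a family in $A^Z$. For $v,s,w\in V$, the definition of $\kappa_z$ gives
\begin{equation}\label{compose}
\big(\kappa_z(v,s)*\kappa_z(s,w)\big)\cdot u_v(z)\sqsubseteq\big([u_w,u_s]*[u_s,u_v]\big)\cdot u_w(z).
\end{equation}
So each $\kappa_z$ is transitive, that is, $\kappa_z(v,s)*\kappa_z(s,w)\leq\kappa_z(v,w)$. Also $\kappa_z(v,v)=1$.

The different coordinates are linked by the symmetric and transitive relation
\[\sigma(v,s)=[u_v,u_s]*[u_s,u_v],\]
which does not depend on $z$. By \eqref{compose} with $w=v$, and because $[u_v,u_s]\cdot u_v\sqsubseteq u_s$,
\begin{equation}\label{sigma}
\big(\kappa_z(v,s)*\kappa_z(s,v)\big)\cdot u_v(z)\ \sqsubseteq\ \sigma(v,s)\cdot u_v(z)\ \sqsubseteq\ [u_s,u_v]\cdot u_s(z).
\end{equation}

The next lemma replaces the condition $d(S)\geq\delta$ by two kinds of constraints. Those of the first kind are pairwise disjoint. Those of the second kind are satisfied many times over by every solution.

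\begin{lem}\label{structure}
Let $\delta\in L$ and let $t\geq1$ be an integer. In time polynomial in $|V|$, $|Z|$ and $t$ one can compute pairwise disjoint nonempty subsets of $V$, called \emph{clusters}, and at most $|V||Z|$ further subsets, called \emph{wide balls}, such that for every nonempty $S\subseteq V$:
\begin{itemize}
\item[\rm(1)] If $d(S)\geq\delta$, then $S$ meets every cluster and has at least $t$ elements in every wide ball.
\item[\rm(2)] If $S$ meets every cluster and every wide ball, then $d(S)\geq\delta^{8t+3}$.
\end{itemize}
Moreover:
\begin{itemize}
\item[\rm(3)] If $A=L$ is $[0,1]$ with the {\L}ukasiewicz or product t-norm, then $\kappa_z(w,s)\geq\delta^{4t+2}$ for all $z$ whenever $w$ and $s$ lie in the same cluster.
\end{itemize}
\end{lem}

\begin{proof}
Put $B_z(v,n)=\{s\in V\mid\kappa_z(v,s)\geq\delta^n\}$. By transitivity, $s\in B_z(v,n)$ implies $B_z(s,n')\subseteq B_z(v,n+n')$. By \eqref{minmax}, $d(S)\geq\delta^n$ if and only if $S$ meets every $B_z(v,n)$.

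Call a pair $(v,z)$ \emph{anchored} if $v\in B_z(s,2t)$ for all $s\in B_z(v,1)$. This adapts the center-capturing vertices of \cite{Panigrahy1998}. For an anchored pair, let $\theta(v,z)$ be the least value of $\sigma(v,s)$ over $s\in B_z(v,1)$. The first inequality of \eqref{sigma} gives
\begin{equation}\label{theta}
\delta^{2t+1}\cdot u_v(z)\sqsubseteq\theta(v,z)\cdot u_v(z).
\end{equation}
Call an anchored pair \emph{null} if the left side of \eqref{theta} is $\bot$.

Run through the non-null anchored pairs in order of nonincreasing $\theta$. Declare $B_z(v,1)$ a cluster if it is disjoint from all earlier clusters. The wide balls are the sets $B_z(v,2t)$ that contain no $w$ with $(w,z)$ anchored.

(1) The set $S$ meets every $B_z(v,1)$, hence every cluster. Let $B_z(v,2t)$ be a wide ball, and put $v_0=v$. For $i=1,\dots,t$ choose $s_i$ and $v_i$ as follows. First take
\[s_i\in S\cap B_z(v_{i-1},1)\subseteq B_z(v,2i-1).\]
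Then $(s_i,z)$ is not anchored, so there is $v_i\in B_z(s_i,1)$ with $s_i\notin B_z(v_i,2t)$. For $i<j\leq t$ we have $s_j\in B_z(v_i,2t)$, and so $s_j\neq s_i$. Thus $s_1,\dots,s_t$ are distinct elements of $S\cap B_z(v,2t)$.

(2) We first show that $S$ meets $B_z(v,6t+3)$ for every anchored pair $(v,z)$. If the pair is null, this ball is all of $V$. Otherwise write $\theta=\theta(v,z)$. By construction there is a cluster $B_{z'}(v',1)$ with $\theta(v',z')\geq\theta$ that shares an element $w$ with $B_z(v,1)$. Choose $s\in S$ in that cluster. Then
\[\sigma(v,s)\geq\sigma(v,w)*\sigma(w,v')*\sigma(v',s)\geq\theta^3.\]
Applying \eqref{theta} three times, and then the second inequality of \eqref{sigma}, we get
\[\delta^{6t+3}\cdot u_v(z)\sqsubseteq\theta^3\cdot u_v(z)\sqsubseteq\sigma(v,s)\cdot u_v(z)\sqsubseteq[u_s,u_v]\cdot u_s(z).\]
So $s\in B_z(v,6t+3)$.

Now let $(v,z)$ be arbitrary. Either $B_z(v,2t)$ is a wide ball, and $S$ meets it, or it contains some $w$ with $(w,z)$ anchored. In both cases $S$ meets $B_z(v,8t+3)$.

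(3) For these two t-norms, $0<a*p\leq b*p$ implies $a\leq b$. So \eqref{theta} gives $\theta(v,z')\geq\delta^{2t+1}$ for every non-null anchored pair $(v,z')$. If $w$ and $s$ lie in the cluster $B_{z'}(v,1)$, then \eqref{sigma} gives
\[\kappa_z(w,s)\geq\sigma(w,s)\geq\sigma(w,v)*\sigma(v,s)\geq\delta^{4t+2}.\qedhere\]
\end{proof}

Once $t$ is logarithmic, all wide balls can be met without exceeding the size bound. We use local search with an auxiliary potential, a method applied to coverage over matroids by Filmus--Ward \cite{Filmus2012}.

\begin{lem}\label{search}
Let a matroid on $V$ be given by a polynomial-time independence test, and let $W_1,\dots,W_m\subseteq V$, where $m\leq2^h$ and $h\geq1$. There is a polynomial-time procedure that returns a basis. If some independent set has at least $2h$ elements in every $W_j$, then the returned basis meets every $W_j$.
\end{lem}

\begin{proof}
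Put $\Phi(T)=\sum_j2^{-|T\cap W_j|}$. Start with any basis. While exchanging one element gives a basis on which $\Phi$ is smaller by at least $1/(2|V|)$, make that exchange. Since $0\leq\Phi\leq m$, there are at most $2m|V|$ exchanges.

Suppose that an independent set as in the statement exists, and extend it to a basis $T^*$. Let $T$ be a basis that misses some $W_j$. We show that the procedure does not stop at $T$.

Consider the $|T|$ exchanges given by (M1), each applied to $T$ separately. Fix $j$ and put $n=|T\cap W_j|$. Suppose that $a$ of the exchanges increase $|T\cap W_j|$ and $b$ of them decrease it. Then $a-b=|T^*\cap W_j|-n\geq2h-n$ and $b\leq n$. The changes in the $j$-th term of $\Phi$ therefore add up to
\[2^{-n}(b-a/2)\leq2^{-n}(n-h).\]
The right side is always at most $2^{-h-1}$, and it is at most $-1$ when $n=0$. Summing over $j$, the changes in $\Phi$ add up to at most $-1+m2^{-h-1}\leq-1/2$. So some exchange lowers $\Phi$ by at least $1/(2|V|)$.
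\end{proof}

\begin{prop}\label{one-sided}
Let $2\leq|V||Z|\leq2^h$ and $1\leq k\leq|V|$. Let $\delta^*$ be the largest value of $d$ on nonempty sets of at most $k$ elements. In polynomial time one can find such a set $S$ with $d(S)\geq(\delta^*)^{16h+3}$.
\end{prop}

\begin{proof}
For each $\delta$ among the values $\kappa_z(v,s)$, perform the following steps.
\begin{itemize}
\item[1.] Apply Lemma \ref{structure} with $t=2h$. Let $r$ be the number of clusters, and skip this $\delta$ if $r>k$.
\item[2.] Let $\mathrm{rk}(T)$ be the number of clusters that $T$ meets; this is the rank function of a partition matroid. By (M2), the sets with $|T|-\mathrm{rk}(T)\leq k-r$ form a matroid. Its bases are the $k$-element sets that meet every cluster.
\item[3.] Apply Lemma \ref{search} to this matroid and the wide balls.
\end{itemize}
Among the bases obtained, return one with the largest value of $d$, computed by \eqref{minmax}.

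By \eqref{minmax}, one of the values tried is $\delta=\delta^*$. For this value, Lemma \ref{structure}(1) shows that $r\leq k$, and that an optimal set is independent and has at least $2h$ elements in every wide ball. So the basis found meets all clusters and all wide balls, and Lemma \ref{structure}(2) applies.
\end{proof}

\begin{thm}\label{FCA-upper}
Over every complete residuated chain, the best reduct problem in FCA has a polynomial-time algorithm with exponent $48\lceil\log_2N\rceil+9$.
\end{thm}

\begin{proof}
Let $\delta$ be the optimal degree. By Proposition \ref{split}, an optimal solution has $\alpha\geq\delta^2$ and $\beta\geq\delta$. Apply Proposition \ref{one-sided} to the rows with the bound $k$, and to the columns with the bound $l$. The resulting sets satisfy
\[\deg(X',Y')\geq\alpha(X')*\beta(Y')\geq\delta^{3(16h+3)}.\qedhere\]
\end{proof}

\section{Graded reducts in rough set theory}\label{RST}

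In this section $L=[0,1]$ carries a continuous t-norm, and $\beta$ is taken in RST. Proposition \ref{one-sided} still selects the objects. The properties need a separate argument, because $\beta$ is no longer given as the function $d$ of the columns.

Write $u_y=\varphi(-,y)$ and $\ip{u}{\mu}=\bv_xu(x)*\mu(x)$. The closure $\cl_S\mu$ is the largest $\nu$ with $\ip{u_s}{\nu}\leq\ip{u_s}{\mu}$ for all $s\in S$. Hence $\delta\leq\beta(S)$ if and only if, for all $\mu,\nu\in L^X$,
\begin{equation}\label{test}
\big(\forall s\in S\colon\ \ip{u_s}{\nu}\leq\ip{u_s}{\mu}\big)\implies\big(\forall y\in Y\colon\ \delta*\ip{u_y}{\nu}\leq\ip{u_y}{\mu}\big).
\end{equation}

\begin{lem}\label{archimedean}
For the {\L}ukasiewicz t-norm, $\beta$ is the function $d$ of the family $(u_y)_{y\in Y}$ in $L^X$, with $A=L$. For the product t-norm, the same holds after each nonzero column is divided by its largest entry.
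\end{lem}

\begin{proof}
For the product t-norm, rescaling a column does not affect \eqref{test}, so we may assume that each nonzero column has largest entry $1$.

If $\delta\leq d(S)$ and the premise of \eqref{test} holds, then
\[\delta*\ip{u_y}{\nu}\leq\ip{P_Su_y}{\nu}\leq\ip{P_Su_y}{\mu}\leq\ip{u_y}{\mu}.\]
Thus $d(S)\leq\beta(S)$.

Conversely, let $\delta=\beta(S)$, and fix $y\in Y$ and $x\in X$. Put $a_s=[u_s,u_y]$ and $b=\max_{s\in S}a_s*u_s(x)$. By Lemma \ref{span}, it suffices to show that $\delta*u_y(x)\leq b$. In both cases below, $\nu$ vanishes outside $x$.

For the {\L}ukasiewicz t-norm, take $\mu=\neg u_y$ and $\nu(x)=\neg b$. Then $\ip{u_y}{\mu}=0$ and
\[\ip{u_s}{\nu}=u_s(x)*\neg b\leq\neg a_s=\ip{u_s}{\mu}\qquad(s\in S).\]
So \eqref{test} gives $\delta*u_y(x)*\neg b=0$, that is, $\delta*u_y(x)\leq\neg\neg b=b$.

For the product t-norm, suppose that $b<b'<\delta u_y(x)$ for some $b'$. For small $\varepsilon>0$, take $\nu(x)=\varepsilon/b'$, and let $\mu(z)=\varepsilon/u_y(z)$ if $u_y(z)>0$ and $\mu(z)=1$ otherwise. We check the premise of \eqref{test} for each $s\in S$ with $u_s\neq0$.
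\begin{itemize}
\item If $a_s>0$, then $a_s$ is the least ratio $u_y(z)/u_s(z)$ over $u_s(z)>0$, because $u_s$ takes the value $1$. So $\ip{u_s}{\mu}=\varepsilon/a_s\geq\varepsilon u_s(x)/b'=\ip{u_s}{\nu}$.
\item If $a_s=0$, then $u_y(z)=0<u_s(z)$ for some $z$. So $\ip{u_s}{\mu}\geq u_s(z)\geq\ip{u_s}{\nu}$ for small $\varepsilon$.
\end{itemize}
Now \eqref{test} gives $\delta u_y(x)\varepsilon/b'\leq\ip{u_y}{\mu}=\varepsilon$, a contradiction.
\end{proof}

\begin{lem}\label{truncate}
Let $e\in(0,1)$ be idempotent, and let $\pi_0,\pi_1$ be the truncations onto $L_0=[0,e]$ and $L_1=[e,1]$. Let $\beta_i$ be the function $\beta$ of the $L_i$-context $\pi_i\varphi$. Then
\[\beta(S)=\begin{cases}\beta_0(S)&\text{if }\beta_0(S)<e,\\ \beta_1(S)&\text{if }\beta_0(S)=e.\end{cases}\]
\end{lem}

\begin{proof}
It suffices to show that $\delta\leq\beta(S)$ if and only if $\pi_i\delta\leq\beta_i(S)$ for $i=0,1$.

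The maps $\pi_i$ preserve $*$ and nonempty joins, and $a\leq b$ holds exactly when $\pi_ia\leq\pi_ib$ for both $i$. So \eqref{test} over $L_0$ and $L_1$ implies \eqref{test} over $L$.

Conversely, let $\mu,\nu\in L_i^X$ satisfy the premise of \eqref{test} for $\pi_i\varphi$. By (T1), a column $u$ has $\ip{u}{\mu}=\ip{\pi_iu}{\mu}$ and $\ip{u}{\nu}=\ip{\pi_iu}{\nu}$, unless $i=1$ and all entries of $u$ are below $e$. In that case $\ip{u}{\mu}=\max_xu(x)=\ip{u}{\nu}$. So the premise holds for $\varphi$, and we apply $\pi_i$ to the conclusion.
\end{proof}

\begin{thm}\label{RST-upper}
For a continuous t-norm with at most one idempotent in $(0,1)$, the best reduct problem in RST has a polynomial-time algorithm with exponent $56\lceil\log_2N\rceil+11$.
\end{thm}

\begin{proof}
Let $S^*$ maximize $\beta$ among the nonempty sets of at most $l$ properties, and put $\delta=\beta(S^*)$. It suffices to find such a set $S$ with $\beta(S)\geq\delta^{24h+5}$. Indeed, selecting the objects as in Theorem \ref{FCA-upper} then gives the exponent $2(16h+3)+24h+5=56h+11$.

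If there is no idempotent in $(0,1)$, we use (T2), Lemma \ref{archimedean} and Proposition \ref{one-sided}. The division in that lemma is an application of $\ra$.

Now let $e$ be the only idempotent in $(0,1)$. By (T2) and Lemma \ref{archimedean}, the functions $\beta_0$ and $\beta_1$ of Lemma \ref{truncate} are the functions $d$ of two computable families indexed by $Y$. In particular $\beta$ is computable. So we may run all the procedures below and keep the best output.

If $\delta\leq e$, then $\beta_0(S^*)\geq\delta$. Proposition \ref{one-sided} over $L_0$ gives $S$ with $\beta(S)\geq\beta_0(S)\geq\delta^{16h+3}$.

Suppose that $\delta>e$, so that $\beta_0(S^*)=e$ and $\beta_1(S^*)=\delta$. We may assume that $\delta$ is known, by trying all values $\kappa_z(v,s)$ of the family over $L_1$. Apply Lemma \ref{structure} twice.
\begin{itemize}
\item Over $L_0$, use the threshold $e$ and $t=|Y|+1$, and let $\mathcal{D}$ be the set of clusters. Part (1) with $S=Y$ shows that there are no wide balls. So a nonempty $S$ has $\beta_0(S)=e$ if and only if it meets every member of $\mathcal{D}$.
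\item Over $L_1$, use the threshold $\delta$ and $t=2h$. Let $\mathcal{C}$ be the set of clusters and $U$ their union.
\end{itemize}
Join a member of $\mathcal{D}$ to a member of $\mathcal{C}$ when they intersect, and let $\mathrm{rk}$ and $\mathrm{rk}^*$ be as in (M3). For $T\subseteq Y\setminus U$, let $\mathcal{D}_T$ consist of the members of $\mathcal{D}$ that meet $T$.

Each property lies in at most one member of $\mathcal{C}$ and at most one member of $\mathcal{D}$. So a smallest superset of $T$ that meets all members of $\mathcal{C}$ and $\mathcal{D}$ is obtained from a maximum matching, and its size is
\[|T|+|\mathcal{C}|+|\mathcal{D}\setminus\mathcal{D}_T|-\mathrm{rk}(\mathcal{D}\setminus\mathcal{D}_T)=|T|-\mathrm{rk}^*(\mathcal{D}_T)+l_0,\]
where $l_0=|\mathcal{C}|+|\mathcal{D}|-\mathrm{rk}(\mathcal{D})$. The set $S^*$ shows that $l_0\leq l$.

The map $T\mapsto\mathrm{rk}^*(\mathcal{D}_T)$ is a matroid rank function on $Y\setminus U$: each property is a parallel copy of the member of $\mathcal{D}$ that contains it, or a loop if there is none. By (M2), the sets $T$ for which the displayed size is at most $l$ form a matroid.

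The set $S^*\setminus U$ is independent in this matroid, and it has at least $2h$ elements in every wide ball disjoint from $U$. By Lemma \ref{search} we find a basis that meets all these balls. Extend it to a nonempty set $S$ of at most $l$ properties that meets all members of $\mathcal{C}$ and $\mathcal{D}$.

Then $\beta_0(S)=e$. The set $S\cup U$ meets every cluster and every wide ball over $L_1$, so $\beta_1(S\cup U)\geq\delta^{16h+3}$. Every element of $U$ shares a cluster with an element of $S$. By Lemma \ref{structure}(3), \eqref{minmax} and transitivity,
\[\beta(S)=\beta_1(S)\geq\delta^{16h+3}*\delta^{8h+2}=\delta^{24h+5}.\qedhere\]
\end{proof}

A second idempotent already makes the problem hard at degree $1$.

\begin{prop}\label{RST-hard}
Let a continuous t-norm have at least two idempotents in $(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for the best reduct problem in RST has an exponent.
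\end{prop}

\begin{proof}
Fix idempotents $0=e_0<e_1<e_2<e_3=1$. We reduce from three-dimensional matching \cite{Garey1979}. An instance consists of disjoint $l$-element sets $X_1,X_2,X_3$ and a set of triples $Y\subseteq X_1\times X_2\times X_3$ that covers $X=X_1\cup X_2\cup X_3$. The question is whether $l$ of the triples cover $X$. For $x\in X_i$ put
\[\varphi(x,y)=\begin{cases}e_i&\text{if }x\text{ occurs in }y,\\ e_{i-1}&\text{otherwise.}\end{cases}\]
We claim that $\beta(S)=1$ if and only if $S$ covers $X$.

Let $\pi_i$ be the truncation onto $[e_{i-1},e_i]$. The vector $\pi_iu_y$ depends only on the $i$-th component of $y$. So if $S$ covers $X$, then for all $y$ and $i$ there is $s\in S$ with $\pi_iu_y=\pi_iu_s$. The premise of \eqref{test} then gives $\pi_i\ip{u_y}{\nu}\leq\pi_i\ip{u_y}{\mu}$ for $i=1,2,3$. Hence $\ip{u_y}{\nu}\leq\ip{u_y}{\mu}$.

Suppose instead that $S$ misses some $x\in X_i$, and let $y$ be a triple containing $x$. Let $\mu$ and $\nu$ vanish outside $x$, with $\mu(x)=e_{i-1}$ and $\nu(x)=1$. Then $\ip{u_s}{\nu}=e_{i-1}=\ip{u_s}{\mu}$ for $s\in S$, but $\ip{u_y}{\nu}=e_i>e_{i-1}=\ip{u_y}{\mu}$. This proves the claim.

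Take $k=|X|$. If $l$ triples cover $X$, then the optimal degree is $1$, and an algorithm with any exponent must return a solution of degree $1$. By Proposition \ref{split}, its properties cover $X$. The four values $e_i$ and the idempotent constants of the algorithm form a finite set closed under $*$ and $\ra$. So the algorithm can be simulated in polynomial time, and it decides three-dimensional matching.
\end{proof}

\section{A logarithmic lower bound}\label{Lower}

We construct the hard instances additively. For real vectors $(U_v)_{v\in V}$ with coordinates in $Z$, and for nonempty $S\subseteq V$, put
\[D_z(v,s)=\max_{z'\in Z}\big(U_s(z')-U_v(z')\big)-\big(U_s(z)-U_v(z)\big),\qquad\err(S)=\max_{v,z}\ \min_{s\in S}D_z(v,s).\]
These quantities do not change when a constant is added to all entries of one vector.

We rely on two published results.
\begin{itemize}
\item There is $\gamma>0$ for which the following is NP-hard \cite{Berman1999}. Given a graph $G$ with $n$ vertices and maximum degree $3$, and an integer $b\leq n$, distinguish whether $G$ has a vertex cover of size at most $b$ or all its vertex covers have size at least $b+\gamma n$.
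\item For every prime power $q$ and odd $j\geq3$, there is an explicit $q$-regular bipartite graph with $2q^j$ vertices and girth at least $j+5$ \cite{Lazebnik1995}.
\end{itemize}

\begin{thm}\label{gap}
There is $c>0$ for which the following is NP-hard. The input consists of integer vectors $(U_v)_{v\in V}$ with coordinates in $Z$, written in unary, and integers $k$ and $t>c\log_2(|V||Z|)$. One must distinguish whether
\begin{itemize}
\item[\rm(i)] some $S$ with $|S|\leq k$ has $\err(S)\leq1$, or
\item[\rm(ii)] every $S$ with $|S|\leq k$ has $\err(S)\geq t$.
\end{itemize}
\end{thm}

\begin{proof}
Let $(G,b)$ be an instance of the vertex cover problem above, with $n\geq2$, and put $t=\lceil\log_2n\rceil$. We link many copies of $G$ by long tracks, in such a way that an uncovered track produces the error $t$.

\emph{Step 1: Tracks.} Color the edges of $G$ greedily with five colors so that adjacent edges have different colors. Fix an integer $\ell\geq3/\gamma$ and a prime $q\geq5\ell$. Take a $q$-regular bipartite graph of girth greater than $4t$, with sides $Q$ and $Q'$ of size $M=q^{4t+1}$. Split it into $q$ perfect matchings, give each of the five colors to $\ell$ of them, and delete the rest. Call the result $H$.

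Let $V_0=V(G)\times Q$. Define a graph $\Gamma$ on $V_0$ by joining $(a,\omega)$ and $(a',\omega')$ when there is an edge $f$ of $G$ such that $a,a'\in f$, and $\omega,\omega'$ are the ends of a path of length $2$ in $H$ in the color of $f$. Here $a=a'$ is allowed. Let $\rho$ be the minimum of $t+1$ and the distance in $\Gamma$; it is a metric.

A \emph{track} $\tau$ consists of an edge $f$ of $G$ and a path of length $2t$ in $H$ that starts in $Q$ and has the color of $f$ throughout. If the path visits $\omega_0,\dots,\omega_t\in Q$ in this order, then the \emph{layers} of $\tau$ are the sets $E_i=f\times\{\omega_i\}$. Each element of $E_i$ is adjacent to each element of $E_{i+1}$. For $x\in E_i$ and $w\in E_j$ we claim that
\begin{equation}\label{geodesic}
\rho(x,w)\geq|j-i|,\qquad\rho(x,s)+\rho(s,w)\geq|j-i|+1\ \ \text{if }s\in V_0\text{ lies in no layer of }\tau.
\end{equation}
Indeed, a walk from $x$ to $w$ in $\Gamma$ of length at most $|j-i|$ gives a walk from $\omega_i$ to $\omega_j$ in $H$ of twice its length. Since the girth exceeds $4t$, the latter walk is the subpath of the track. So the walk in $\Gamma$ has length exactly $|j-i|$, and each of its steps uses an edge of $G$ in the color of $f$. It starts in $f$, and adjacent edges have different colors, so all these edges equal $f$. Thus the walk stays in the layers, which proves \eqref{geodesic}.

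\emph{Step 2: Potentials.} For a track $\tau$ define, on $V_0$,
\[p(v)=\max_{0\leq j\leq t,\ w\in E_j}t\,\big(j-\rho(v,w)\big),\qquad\xi(v)=\begin{cases}t-i&\text{if }v\in E_i,\\0&\text{if }v\text{ lies in no layer.}\end{cases}\]
We have $|p(v)-p(s)|\leq t\rho(v,s)$, and $p=ti$ on $E_i$ by \eqref{geodesic}. Put
\[C(x,s)=(t+1)\rho(x,s)+p(x)-p(s),\]
so that $C(x,s)\geq\rho(x,s)$. For $x\in E_i$ we obtain
\begin{equation}\label{costs}
C(x,s)\ \begin{cases}=1&\text{if }s\in E_{i+1},\\ \geq j-i&\text{if }s\in E_j,\\ \geq t&\text{if }s\text{ lies in no layer.}\end{cases}
\end{equation}
For the last case, write $p(s)=t(j-\rho(s,w))$ with $w\in E_j$. Then $C(x,s)\geq t\big(\rho(x,s)+\rho(s,w)-(j-i)\big)\geq t$ by \eqref{geodesic}. It follows from \eqref{costs} and $C\geq0$ that
\begin{equation}\label{exit}
\xi(x)\leq C(x,s)+\xi(s)\qquad(x,s\in V_0).
\end{equation}

\emph{Step 3: The vectors.} Let $Z$ contain one coordinate for each $w\in V_0$, and two coordinates $\tau,\tau'$ for each track $\tau$. For $x\in V_0$ put
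\[U_x(w)=(t+1)\rho(w,x),\qquad U_x(\tau)=p(x),\qquad U_x(\tau')=p(x)-\xi(x),\]
where $p$ and $\xi$ belong to $\tau$. All these entries have absolute value at most $K_0=(t+1)^2$.

For $x,s\in V_0$, every entry of $U_s-U_x$ is at most $(t+1)\rho(x,s)$; at the coordinates $\tau'$ this is \eqref{exit}. Equality holds at the coordinate $x$. Hence
\begin{equation}\label{DC}
D_\tau(x,s)=C(x,s).
\end{equation}

Next add a \emph{guard} $\hat z$ for each $z\in Z$. Its \emph{support} is $\{\tau,\tau'\}$ if $z$ is an unprimed track coordinate $\tau$, and $\{z\}$ otherwise. Its vector is $0$ on the support and $-K$ elsewhere, where $K=2K_0+t$. Let $V$ consist of $V_0$ and the guards, and put $k=bM+|Z|$.

For $x\in V_0$, the largest entry of $U_{\hat z}-U_x$ is attained on the support of $\hat z$. Therefore
\begin{equation}\label{guards}
D_\tau(x,\hat\tau)=\xi(x),\qquad D_\tau(x,\hat z)\geq K-2K_0=t\quad(z\neq\tau),
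\end{equation}
and $D_z(x,\hat z)=0$ whenever $z$ is not an unprimed track coordinate.

No guard can be replaced:
\begin{equation}\label{forced}
D_z(\hat z,s)\geq t\qquad(s\in V,\ s\neq\hat z).
\end{equation}
Indeed, $D_z(\hat z,s)\geq U_s(z')-U_s(z)-U_{\hat z}(z')$ for every $z'\in Z$. If $s\in V_0$, take $z'$ outside the support of $\hat z$. If $s$ is a guard whose support omits $z$, take $z'$ in that support. In the remaining case $z=\tau'$ and $s=\hat\tau$, and we take $z'=\tau$.

There are at most $(3n/2)Mq^{2t}$ tracks, and $q$ is a constant. So the instance can be constructed in polynomial time and $|V||Z|\leq n^{O(1)}$. Thus $t>c\log_2(|V||Z|)$ for a suitable constant $c>0$.

\emph{Step 4: A small vertex cover gives {\rm(i)}.} Let $F$ be a vertex cover with $|F|\leq b$, and let $S$ consist of $F\times Q$ and all guards. Then $|S|\leq k$. By Step 3, the only pairs $(x,z)$ left to check have $z=\tau$ and $\xi(x)>0$. For these, $x\in E_i$ with $i<t$. The layer $E_{i+1}$ meets $S$, so \eqref{costs} and \eqref{DC} give $\err(S)\leq1$.

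\emph{Step 5: Otherwise {\rm(ii)} holds.} Suppose that all vertex covers have size at least $b+\gamma n$, but $|S|\leq k$ and $\err(S)<t$. By \eqref{forced}, $S$ contains all guards. So the sets $S_\omega=\{a\mid(a,\omega)\in S\}$, for $\omega\in Q$, have total size at most $bM$.

The set $S_\omega$ misses at least $b+\gamma n-|S_\omega|$ edges of $G$, since adding one end of each missed edge gives a vertex cover. So there are at least $\gamma nM$ pairs $(f,\omega)$ with $f\cap S_\omega=\varnothing$. As $G$ has at most $3n/2$ edges, some edge $f$ is missed by $S_\omega$ for all $\omega$ in a set $Q_f\subseteq Q$ of size at least $2\gamma M/3$.

Consider the subgraph of $H$ on $Q_f\cup Q'$ in the color of $f$. It has at most $2M$ vertices and $\ell|Q_f|\geq2M$ edges, so it contains a cycle. This cycle is longer than $4t$, and hence contains a path of length $2t$ that starts in $Q_f$. We obtain a track $\tau$ none of whose layers meets $S$.

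Take $x\in E_0$. By \eqref{costs}, \eqref{DC} and \eqref{guards}, $D_\tau(x,s)\geq t$ for all $s\in S$. This contradicts $\err(S)<t$.
\end{proof}

\section{Graded reducts: Formal concept analysis vs.\ rough set theory}\label{Versus}

We can now classify the best reduct problem over all continuous t-norms.

\begin{thm}\label{main}
Let $L=[0,1]$ carry a continuous t-norm $*$, and let $c$ be the constant of Theorem \ref{gap}. Consider polynomial-time algorithms for the best reduct problem, and assume $\mathrm{P}\neq\mathrm{NP}$ in the negative statements.
\begin{itemize}
\item[\rm(1)] In FCA, if $*$ is the minimum, then an optimal solution can be found.
\item[\rm(2)] In FCA, if $*$ is not the minimum, then the exponent $48\lceil\log_2N\rceil+9$ is achievable. No exponent that is at most $c\log_2N$ for all large $N$ is achievable.
\item[\rm(3)] In RST, if $*$ has at most one idempotent in $(0,1)$, then the exponent $56\lceil\log_2N\rceil+11$ is achievable. No exponent that is at most $c\log_2N$ for all large $N$ is achievable.
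\item[\rm(4)] In RST, if $*$ has at least two idempotents in $(0,1)$, then no exponent is achievable.
\end{itemize}
\end{thm}

\begin{proof}
The positive statements are Theorems \ref{FCA-upper} and \ref{RST-upper}; for (1), note that $\delta^n=\delta$ for all $n\geq1$ under the minimum. Statement (4) is Proposition \ref{RST-hard}. It remains to prove the lower bounds in (2) and (3).

Take an instance from Theorem \ref{gap}, and shift each vector so that its largest entry is $0$. All entries then lie in $[-K,0]$ for some integer $K\geq t$ of polynomial size, and
\[m(v,s)=\max_z\big(U_s(z)-U_v(z)\big)\in[0,K].\]
Choose a summand $[e,e']$; in case (3), choose the one with $e'=1$. Let $g$ be the element of this summand that corresponds to $1-1/(2K+1)$ if it is of {\L}ukasiewicz type, and to $1/2$ if it is of product type. Then
\[1=g^0>g>\dots>g^{2K},\qquad g^i\ra g^j=g^{\max(0,j-i)}\quad(0\leq i,j\leq2K).\]
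Put $X=Z$ and $Y=V$, and define
\[\varphi(z,v)=g^{2K+U_v(z)}\ \ \text{in FCA},\qquad\varphi(z,v)=g^{-U_v(z)}\ \ \text{in RST}.\]
Regard the columns as a family, with $A=L^\op$ in FCA and $A=L$ in RST. In both cases $[u_s,u_v]=g^{m(v,s)}$, and so $\kappa_z(v,s)=g^{D_z(v,s)}$. By \eqref{minmax}, $d(S)=g^{\err(S)}$.

In FCA we know that $\beta=d$. In RST every column lies in the top summand and has largest entry $1$. So $\beta=d$ by Lemma \ref{archimedean} if $e=0$. If $e>0$, then $\pi_0\varphi$ is constant, so $\beta_0(S)=e$ for all nonempty $S$, and $\beta=\beta_1=d$ by Lemmas \ref{truncate} and \ref{archimedean}.

Allow all the objects and at most $k$ properties, and run an algorithm with exponent $\eta(N)\leq c\log_2N<t$. In case (i) of Theorem \ref{gap}, the optimal degree is at least $g$ by Proposition \ref{split}. The output then satisfies
\[g^{\err(Y')}=\beta(Y')\geq\deg(X',Y')\geq g^{\eta(N)}>g^t,\]
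so $\err(Y')<t$. In case (ii) no such $Y'$ exists. Thus the algorithm distinguishes the two cases.

Finally, the powers of $g$, together with $e$ and the idempotent constants of the algorithm, are closed under $*$ and $\ra$. We store each power by its exponent in binary. One operation at most doubles the largest exponent, or produces an exponent at most $2K+1$. So a Turing machine can simulate the algorithm in polynomial time, and $\mathrm{P}=\mathrm{NP}$ follows. For the {\L}ukasiewicz and product t-norms, the entries of $\varphi$ are themselves rational numbers of polynomial length.
\end{proof}

\begin{rem}
The law of double negation decides whether negation exchanges the reducts of the two theories \cite[Theorem 5.2]{Chen2025}, but it is not the dividing line here. The product t-norm violates it and still has the same order of exponent in both theories. The minimum is the easiest t-norm in FCA and admits no exponent in RST.
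\end{rem}

The argument also applies to tropical polytopes. Recall that Hilbert's projective distance between $w,w'\in\mathbb{R}^m$ is $\max_z(w-w')(z)-\min_z(w-w')(z)$.

\begin{cor}
Given $n\geq2$ points of $\mathbb{Q}^m$ and $1\leq k\leq n$, consider the problem of choosing $k$ of them whose max-plus span is closest to the span of all $n$, in the Hausdorff distance for Hilbert's projective metric. It can be approximated in polynomial time within the factor $16\lceil\log_2(nm)\rceil+3$. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated in polynomial time within the factor $c\log_2(nm)$.
\end{cor}

\begin{proof}
Shift all vectors to have largest entry $0$, and put $u_v=\exp U_v$, with $A=L$ and the product t-norm. In logarithmic coordinates, $P_S$ is the max-plus projection onto the span of $S$. This projection is a nearest point of the span \cite{Cohen2004}. Since $w-P_Sw$ has least entry $0$, the distance from $w$ to the span is the largest entry of $w-P_Sw$. By Lemma \ref{span}, the Hausdorff distance is therefore $-\ln d(S)=\err(S)$. Now apply Proposition \ref{one-sided}, computing with logarithms throughout, and Theorem \ref{gap}.
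\end{proof}

\section{Conclusions and future work}

We have shown the following for finite contexts:
\begin{itemize}
\item The comparison map gives every subcontext a degree of being a reduct, and objects and properties can be selected separately at the cost of a constant factor in the exponent.
\item A logarithmic exponent is achievable without exceeding the size bounds, in FCA over all complete residuated chains and in RST over continuous t-norms with at most one idempotent in $(0,1)$.
\item Assuming $\mathrm{P}\neq\mathrm{NP}$, Theorem \ref{main} determines the best exponent in both theories, up to a constant factor, for every continuous t-norm.
\end{itemize}
Several questions remain open:
\begin{itemize}
\item Constants: We have not tried to optimize them, and the upper and lower constants are far apart.
\item Other truth values: The classification in RST for left-continuous t-norms is not covered, and neither are lattices that are not chains.
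\item Relaxed size bounds: It would be useful to know how the best exponent falls when the algorithm may keep more objects or properties than the optimum.
\end{itemize}

\end{document}
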